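# How many local minimizers can the strain criterion have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some dissimilarities vary between bounds, classical multidimensional scaling leads to a nonconvex problem, that of minimizing the strain criterion. Consider $n$ objects, a fixed target dimension $p$, and at most $m$ free dissimilarities, where $m\ge p$ is fixed. The largest possible number of strict local minimizers is shown to have exact order $n^p$. This order is attained on boxes that consist of Euclidean distance matrices. For $p\ge2$ and $m\ge p+3$, it is also attained when the doubly centered matrices have at most $p+3$ positive eigenvalues. With at most $p$ positive eigenvalues the criterion is convex, but for $m\ge p\ge3$ a single additional one permits $\Omega(n^{p-2})$ local minimizers. Thus the number of negative eigenvalues of the Hessian does not control the number of local minimizers.

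*Keywords:* Classical multidimensional scaling; Distance matrices; Missing dissimilarities; Local minimizers; Perturbation analysis

## 1. Introduction

Classical multidimensional scaling (MDS), due to Torgerson (1952) and Gower (1966), represents $n$ objects by points in $\mathbb R^p$. Its input is a symmetric, hollow, nonnegative matrix $\Delta=(\delta_{ij})$ of squared dissimilarities. Let $e=(1,\dots,1)^T$, $P=I-ee^T/n$, and $\tau(\Delta)=-\frac12P\Delta P$. For a symmetric matrix $X$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the squared Frobenius distance to the positive semidefinite matrices of rank $\le p$ is
$$
F_p(X)=\|X\|_F^2-\sum_{j\le p}\max(\lambda_j,0)^2 .
$$
The *strain criterion* is $F_p\circ\tau$.

Trosset (2000, 2002) proposed minimizing the strain criterion over a *box*, that is, subject to bounds $0\le l_{ij}\le\delta_{ij}\le u_{ij}\le\infty$. We call $\delta_{ij}$, $i<j$, *free* if $l_{ij}<u_{ij}$. A missing dissimilarity is one example.

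Lewis and Trosset (2006) diagonalized the Hessian of the criterion for $p=3$, and their calculation applies to any $p$. If $\lambda_p>\max(\lambda_{p+1},0)$, then the only eigenvalues of the Hessian other than $0$ and $\frac12$ are
$$
\frac12\,\frac{\lambda_k}{\lambda_k-\lambda_j},\qquad j\le p<k. \tag{1}
$$
So if $\tau(\Delta)$ has $p+s$ positive eigenvalues, the Hessian has $ps$ negative ones. Lewis and Trosset accordingly traced the difficulty of the problem to the $s$ surplus positive eigenvalues of $\tau(\Delta)$, and regarded its negative eigenvalues as comparatively benign. They left the global meaning of this observation open.

We ask what it implies about the number of local minimizers. If $s=0$ throughout the box, then the criterion is the squared distance to the positive semidefinite cone. It is therefore convex and has at most one strict local minimizer. Beyond this case we prove the following, with $p$ and the number $m$ of free dissimilarities held fixed.

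1. There are $O(n^p)$ strict local minimizers. There are $O(q^p)$ if the box contains a matrix of $q$-dimensional squared distances (Theorem 3.1).
2. Both orders are attained, with $p$ free dissimilarities, by boxes of squared Euclidean distance matrices (Theorem 5.1).
3. For $p\ge2$, the order $n^p$ is also attained with $s=3$ and $p+3$ free dissimilarities (Theorem 6.1).

In particular, for $p=3$, boxes with at most four, five and six positive eigenvalues can contain $\Omega(n)$, $\Omega(n^2)$ and $\Omega(n^3)$ local minimizers. No box with a bounded number of free dissimilarities exceeds the last order.

The closest earlier work concerns low-rank approximation with weights or missing entries. Gillis and Glineur (2011) proved that it is NP-hard. Ottaviani et al. (2014) counted complex critical points and found a weighted $3\times3$ example with seven local minima. Yalcin et al. (2021) constructed completion problems with exponentially many local minimizers, but with a number of missing entries that grows with $n$.

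Results in distance geometry suggest that nearly complete data are easy. With complete exact data, the squared stress has no nonglobal minimizers after one dimension is added (Yan and Zhao, 2026, following Criscitiello et al., 2025). With a bounded number of missing distances, exact completion reduces to a principal submatrix of size independent of $n$ (Fomin et al., 2026). We know of no previous determination of the number of local minimizers when only a few dissimilarities vary.

Both of our constructions begin with a region on which the criterion is constant, exactly or in a limit, while the leading eigenvalues vary independently. We then attach further eigenvalues by weak coupling. This makes the criterion oscillate in each leading eigenvalue separately.

## 2. Some properties of eigenvalues and minimizers

Every symmetric $X$ with $Xe=0$ equals $\tau(\Delta)$ for exactly one hollow symmetric $\Delta$, namely
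$$
\delta_{ij}=(e_i-e_j)^TX(e_i-e_j). \tag{2}
$$
Here the $e_i$ are the coordinate vectors. If $X$ is positive semidefinite of rank $q$, then $\Delta$ is a matrix of $q$-dimensional squared distances. Zero eigenvalues do not affect $F_p$, so we may specify $X$ on a subspace of $e^\perp$ and extend it by zero.

A local minimizer is *nondegenerate* if the gradient vanishes there and the Hessian with respect to the free variables is positive definite. By the implicit function theorem, nondegenerate minimizers persist under $C^2$-small perturbations, and their values change little. The remainders in our expansions are analytic in all variables, so their estimates hold in $C^2$ on compact sets.

The first lemma is standard second-order perturbation theory (Wilkinson, 1965), which also underlies Sibson (1979) and formula (1).

**Lemma 2.1.** *Let $A$ be symmetric, with leading eigenvalues $\lambda_1>\dots>\lambda_d>\max(\lambda_{d+1},0)$ and corresponding unit eigenvectors $v_j$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_K)$ with $\sigma_i>0$, let $C=[c_1,\dots,c_K]$, and let $R$ be symmetric. For small $\epsilon$, the $d$ largest eigenvalues of*
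$$
\begin{pmatrix}A&\epsilon C\\ \epsilon C^T&-\Sigma+\epsilon^2R\end{pmatrix}
$$
*are simple and analytic in the data, and they equal*
$$
\lambda_j+\epsilon^2\sum_{i=1}^K\frac{(v_j^Tc_i)^2}{\lambda_j+\sigma_i}+O(\epsilon^4).
$$

There are no odd terms, because changing the sign of $\epsilon$ gives a similar matrix.

The second lemma describes Jacobi's elliptic coordinates; see Golub (1973) for the underlying secular equation. Throughout, $D=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ with $\alpha_1>\dots>\alpha_d>0$.

**Lemma 2.2.** *Near a point $y\in\mathbb R^d$ with nonzero entries, the eigenvalues $x_1>\dots>x_d$ of $D+yy^T$ are simple and are analytic local coordinates on $\mathbb R^d$. Moreover, $x_1,\dots,x_{d-1}$ are local coordinates on the sphere through $y$ centered at the origin.*

*Proof.* We have
$$
\det(xI-D-yy^T)=\prod_j(x-\alpha_j)\Big(1-\sum_i\frac{y_i^2}{x-\alpha_i}\Big).
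$$
Hence the $x_j$ strictly interlace the $\alpha_i$. Letting $x\to\alpha_i$ gives
$$
y_i^2=-\prod_j(\alpha_i-x_j)\Big/\prod_{j\ne i}(\alpha_i-\alpha_j),
$$
which provides an analytic local inverse. The last assertion follows from $\sum_jx_j=\operatorname{trace}D+|y|^2$. ∎

## 3. An upper bound

**Theorem 3.1.** *Suppose that a box has at most $m\ge1$ free dissimilarities and contains a matrix $\Delta_0$ with $\operatorname{rank}\tau(\Delta_0)\le q$. Then $F_p\circ\tau$ has at most*
$$
3^m(p+1)(m+1)^{m+p}(2p+1)^m\,\min(n-1,\,q+2m)^p
$$
*strict local minimizers on the box.*

*Proof.* Write $\tau(\Delta)=X(t)=X_0+\sum_lt_lB_l$, where $X_0=\tau(\Delta_0)$ and each $B_l$ has rank at most two. Restrict these matrices to a subspace of dimension $N\le\min(n-1,q+2m)$ that contains their ranges. Put $f(t)=F_p(X(t))$.

Suppose that $f$ has $M$ strict local minimizers. Surround them by disjoint small balls, such that $f$ is larger at the feasible boundary points of each ball than at its center. After a small change of $X_0$ and the addition of a small linear term $\gamma^Tt$, each ball still contains a local minimizer. It therefore suffices to count local minimizers for generic $X_0$ and $\gamma$.

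*Reduction to nondegenerate critical points.* Each local minimizer lies in the relative interior of one of at most $3^m$ faces, and a vertex contributes at most one. Consider a face with free coordinates $t_1,\dots,t_k$, where $k\ge1$. For generic $X_0$, the set $Z$ of points of its affine hull at which $X(t)$ has a zero or repeated eigenvalue is a proper algebraic subset.

Let $t$ be a local minimizer in the relative interior of the face. Let $G$ be any positive semidefinite matrix of rank $\le p$ nearest to $X(t)$. The function $\|X(\cdot)-G\|_F^2$ majorizes $f$ and agrees with it at $t$, so
$$
\gamma_l=-2\langle X(t)-G,B_l\rangle_F,\qquad l\le k .
$$
Consider the pairs $(t,(\gamma_1,\dots,\gamma_k))$ with $t\in Z$ that satisfy these equations for every nearest $G$. They form a semialgebraic set with at most one point over each $t$. That set has dimension less than $k$, and so does its projection to the $\gamma$ coordinates (Bochnak et al., 1998, Section 2.8).

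Thus, for almost all $\gamma$, no local minimizer lies in $Z$. Off $Z$ the function $f$ is analytic. By Sard's theorem, for almost all $\gamma$, every critical point of $f+\gamma^Tt$ off $Z$ has a nonsingular Hessian.

*Counting.* Near such a point, $f=Q-\sum_{j\le r}\lambda_j^2$, where $Q(t)=\|X(t)\|_F^2$ and $0\le r\le p$. Let $\chi(\lambda,t)=\det(\lambda I-X(t))$, so that $\partial\lambda_j/\partial t_l=-\chi_{t_l}/\chi_\lambda$. Then $(\lambda_1,\dots,\lambda_r,t_1,\dots,t_k)$ solves the polynomial system
$$
\chi(\lambda_j,t)=0,\qquad j\le r,
$$
$$
\prod_{j\le r}\chi_\lambda(\lambda_j,t)\cdot\Big[Q_{t_l}+\gamma_l+2\sum_{j\le r}\lambda_j\frac{\chi_{t_l}(\lambda_j,t)}{\chi_\lambda(\lambda_j,t)}\Big]=0,\qquad l\le k .
$$
This solution is nonsingular. Indeed, the Jacobian of the first group with respect to the $\lambda_j$ is diagonal and invertible, and its Schur complement is a nonzero multiple of the Hessian of $f$.

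Each $\lambda_j$ occurs in $k+1$ equations, with degree at most $N$. Because $\operatorname{rank}B_l\le2$, the variable $t_l$ has degree at most $2$ in each equation of the first group and at most $2r+1$ in each equation of the second.

The multihomogeneous Bézout theorem (Sommese and Wampler, 2005, Section 8.4) bounds the number of nonsingular solutions by the permanent of the matrix whose $(i,j)$ entry is the degree of equation $i$ in variable $j$. A permanent of a nonnegative matrix is at most the product of the column sums, here at most
$$
((k+1)N)^r\,(2r+k(2r+1))^k\le((m+1)N)^p\,((m+1)(2p+1))^m .
$$
Summing over $r$ and over the faces completes the proof. ∎

## 4. A function with many local minimizers

Lemma 2.1 leads to functions of the form
$$
\psi(Y)=-\sum_{i=1}^Kc_i^TY(Y^TY+\sigma_iI)^{-1}Y^Tc_i,\qquad\sigma_i>0, \tag{3}
$$
where $Y$ is a $\nu\times d$ matrix. Every term in (3) has the same sign. Nevertheless, a fixed left inverse of $Y$ allows us to obtain arbitrary signs, up to a constant.

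**Proposition 4.1.** *Let $Y$ be an analytic $\nu\times d$ matrix function on an analytic manifold $\mathcal M$ of dimension $g\ge1$, where $g\in\{d-1,d\}$. Suppose that*

(a) *$J^TY=I$ on $\mathcal M$, for a constant matrix $J$;*

(b) *near $\xi^0\in\mathcal M$, the eigenvalues $x_1>\dots>x_d$ of $Y^TY$ are simple, and $x_1,\dots,x_g$ are local coordinates.*

*Let $w\ge1$ be an integer, $K=\nu d(2w+1)$, and $\bar\sigma>0$. For any neighborhood of $\xi^0$, there exist $c_1,\dots,c_K$ and $\sigma_1,\dots,\sigma_K\in(0,\bar\sigma)$ such that $\psi(Y)$ has $w^g$ nondegenerate local minimizers in that neighborhood, with distinct values.*

*Proof.* Given $\sigma>0$ and $\gamma\in\mathbb R$, the matrix
$$
G=|\gamma|(I+\sigma JJ^T)+\gamma I
$$
is positive semidefinite. It is therefore a sum of $\nu$ matrices $cc^T$. By (a),
$$
Y^TGY=|\gamma|(Y^TY+\sigma I)+\gamma Y^TY .
$$
These $\nu$ vectors, each used with the value $\sigma$, contribute to (3) the amount
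$$
-\operatorname{trace}\big[(Y^TY+\sigma I)^{-1}Y^TGY\big]=-(|\gamma|+\gamma)d+\gamma\sigma\sum_{j=1}^d\frac1{x_j+\sigma}.
$$

Fix $k=d(2w+1)$ distinct values of $\sigma$ in $(0,\bar\sigma)$, and let $\mathcal H$ be the span of the corresponding functions $1/(x+\sigma)$. We have shown that, for every $h\in\mathcal H$, some choice of $K$ vectors gives
$$
\psi=\text{constant}+\sum_{j=1}^dh(x_j).
$$

The Chebyshev polynomial of degree $2w$ has $w$ nondegenerate local minimizers. Add small generic linear terms to it to obtain polynomials $\pi_1,\dots,\pi_g$. Then $\sum_{j\le g}\pi_j(\theta_j)$ has $w^g$ nondegenerate local minimizers, with distinct values. If $g=d-1$, put $\pi_d=0$.

Let $x_j^0=x_j(\xi^0)$, which is positive by (a). The space $\mathcal H$ consists of all polynomials of degree less than $k$, divided by a fixed polynomial with negative roots. By Hermite interpolation, for $0<\rho\le1$ there is a unique $h_\rho\in\mathcal H$ whose Taylor polynomial of degree $2w$ at each $x_j^0$ is
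$$
\rho^{2w}\pi_j\big((x-x_j^0)/\rho\big).
$$
These Taylor coefficients are bounded as $\rho\to0$, so $h_\rho$ is bounded in the finite-dimensional space $\mathcal H$. By Taylor's theorem,
$$
\rho^{-2w}h_\rho(x_j^0+\rho\theta)\to\pi_j(\theta)
$$
in $C^2$ on compact sets.

Use the coordinates $\theta_j=(x_j-x_j^0)/\rho$, $j\le g$. If $g=d-1$, then $(x_d-x_d^0)/\rho$ is a function of these coordinates that remains bounded in $C^2$ on compact sets. In either case,
$$
\rho^{-2w}\sum_{j\le d}h_\rho(x_j)\to\sum_{j\le g}\pi_j(\theta_j)
$$
in $C^2$ on compact sets. Any sufficiently small $\rho$ proves the proposition. ∎

## 5. Euclidean dissimilarities

**Theorem 5.1.** *Let $1\le d\le p$ and $w\ge1$ be integers, and put*
$$
q=p+d+1+d(d+1)(2w+1).
$$
*For every $n>q$, there is a box with $d$ free dissimilarities that consists of matrices of $q$-dimensional squared distances. The criterion $F_p\circ\tau$ has at least $w^d$ nondegenerate local minimizers in its relative interior, with distinct values.*

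Taking $d=p$ and comparing with Theorem 3.1 gives the following.

**Corollary 5.2.** *Fix $m\ge p$. Among boxes with at most $m$ free dissimilarities, the largest number of strict local minimizers of $F_p\circ\tau$ is $\Theta(n^p)$. Among those that consist of squared distance matrices of dimension at most $q$, it is $\Theta(q^p)$ as $q\to\infty$, uniformly in $n>q$.*

We prove Theorem 5.1 in four steps. Note that $n\ge2d+2$.

### 5.1. The free directions

Let $\delta_{12},\dots,\delta_{1,d+1}$ be free, and put $u=Pe_1/|Pe_1|$. Varying these entries changes $\tau(\Delta)$ by $u\zeta^T+\zeta u^T$, where $\zeta=\sum_{l=2}^{d+1}\gamma_lPe_l$ and $\gamma$ is a fixed nonzero multiple of the variation.

Let $r=\zeta-(u^T\zeta)u$ and $\bar\gamma=\sum_l\gamma_l$. Direct calculation gives
$$
u^T\zeta=-\frac{\bar\gamma}{\sqrt{n(n-1)}},\qquad|r|^2=|\gamma|^2-\frac{\bar\gamma^2}{n-1}.
$$
Since $\bar\gamma^2\le d|\gamma|^2$, the map $\gamma\mapsto r$ is injective. We identify its range isometrically with $\mathbb R^d$. The variation of $\tau(\Delta)$ is then
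$$
E(r)=(a^Tr)uu^T+ur^T+ru^T,
$$
where the fixed vector $a$ is defined by $a^Tr=2u^T\zeta$. The same inequality gives
$$
0<|a|^2\le\frac{4d}{n(n-1-d)}\le\frac{2d}{(d+1)^2}\le\frac12 .
$$

### 5.2. A point of zero curvature

We choose a matrix at which the negative eigenvalues (1) exactly offset the positive curvature in every free direction. Define
$$
L=\tfrac12\big(I+\tfrac12aa^T\big)^{1/2},\qquad L'=(I-L^2)^{1/2},
$$
$$
b=-\tfrac14(L')^{-1}a,\qquad\mu=1-4|b|^2 .
$$
Because $L^2\preceq\frac5{16}I$, we have $0<|b|^2\le\frac1{22}$ and $\frac9{11}\le\mu<1$. Put
$$
H=\begin{pmatrix}\frac12&b^T\\ b&\mu I_d\end{pmatrix},\qquad
H_1(r)=\begin{pmatrix}a^Tr&(L'r)^T\\ L'r&0\end{pmatrix},\qquad y=2Lr .
$$
The relevant Schur complements of $H$ and $I-H$ are $\frac12-|b|^2/\mu>0$ and $\frac12-|b|^2/(1-\mu)=\frac14$. Hence
$$
0\prec H\prec I,\qquad[(I-H)^{-1}]_{11}=4. \tag{4}
$$
Furthermore,
$$
\langle H,H_1(r)\rangle_F=\tfrac12a^Tr+2b^TL'r=0,\qquad
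\|E(r)\|_F^2=(a^Tr)^2+2|r|^2=2|y|^2. \tag{5}
$$

The map $r\mapsto(L'r,Lr)$ is an isometry. We can therefore choose an orthonormal basis of $e^\perp$, beginning with $u$, in which $r$ has coordinates $(0,L'r,Lr,0,\dots,0)$.

### 5.3. The limiting problem

Let
$$
Y=\begin{pmatrix}D^{1/2}\\y^T\end{pmatrix},\qquad\text{so that}\qquad Y^TY=D+yy^T .
$$
This matrix has the constant left inverse $(D^{-1/2},0)$. By Lemma 2.2, Proposition 4.1 applies with $\mathcal M=\mathbb R^d$, $g=d$ and $\nu=d+1$. It provides $C=[c_1,\dots,c_K]$ and $\Sigma$, with $K=d(d+1)(2w+1)$, such that $\psi$ has $w^d$ nondegenerate local minimizers.

Write $C=\begin{pmatrix}C'\\\beta^T\end{pmatrix}$, and define
$$
\tilde D=\begin{pmatrix}D&\epsilon D^{1/2}C'\\ \epsilon C'^TD^{1/2}&-\Sigma\end{pmatrix},\qquad
\tilde y=\begin{pmatrix}y\\\epsilon\beta\end{pmatrix}.
$$
Then
$$
A_\epsilon(y):=\tilde D+\tilde y\tilde y^T=\begin{pmatrix}Y^TY&\epsilon Y^TC\\ \epsilon C^TY&-\Sigma+\epsilon^2\beta\beta^T\end{pmatrix}.
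$$
By Lemma 2.1, near the minimizers of $\psi$, the $d$ largest eigenvalues $x_j^\epsilon(y)$ of $A_\epsilon(y)$ are simple. They satisfy
$$
\Phi(y):=|y|^2-\sum_{j\le d}x_j^\epsilon(y)=-\operatorname{trace}D+\epsilon^2\psi+O(\epsilon^4).
$$
Fix $\epsilon>0$ so small that $\Phi$ has $w^d$ nondegenerate local minimizers, with distinct values.

### 5.4. Realizing the limit

Let $f_1$ be the first coordinate vector of $\mathbb R^{d+1}$. On the first $2d+1+K$ basis vectors, define
$$
X_\eta(y)=\begin{pmatrix}H+\eta H_1(r)&\frac\eta2f_1\tilde y^T\\[2pt] \frac\eta2\tilde yf_1^T&I+\eta^2\tilde D\end{pmatrix}.
$$
This equals $X_\eta(0)+\eta E(r)$, so varying $y$ changes only the free dissimilarities. By (5),
$$
\|X_\eta(y)\|_F^2=\|X_\eta(0)\|_F^2+2\eta^2|y|^2. \tag{6}
$$

For bounded $x$ and small $\eta>0$, take the Schur complement of the upper left block. It shows that $1+\eta^2x$ is an eigenvalue of $X_\eta(y)$ precisely when
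$$
\det\Big(\tilde D-xI+\tfrac14\big[\big((1+\eta^2x)I-H-\eta H_1(r)\big)^{-1}\big]_{11}\,\tilde y\tilde y^T\Big)=0 .
$$
The left side is analytic in $(x,y,\eta)$. By (4), it equals $\det(A_\epsilon(y)-xI)$ at $\eta=0$.

By Hurwitz's theorem, the $d+K$ eigenvalues of $A_\epsilon(y)$ account for $d+K$ eigenvalues of $X_\eta(y)$. The other $d+1$ converge to eigenvalues of $H$, which are less than one. By the implicit function theorem, the $d$ largest eigenvalues of $X_\eta(y)$ are therefore
$$
1+\eta^2\big(x_j^\epsilon(y)+O(\eta)\big),
$$
with analytic remainders. Together with (6), this gives
$$
F_d(X_\eta(y))=\|X_\eta(0)\|_F^2-d+2\eta^2\big(\Phi(y)+O(\eta)\big).
$$
For small $\eta$, this function has the required $w^d$ minimizers.

Choose a bounded box, in the coordinates $\gamma$ corresponding to $y$, that contains the minimizers of $\Phi$ in its interior. On this box $X_\eta\to H\oplus I$ uniformly. Thus, for small $\eta$, all eigenvalues of $X_\eta$ lie in $(0,2)$.

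Append $p-d$ eigenvalues equal to $2$, extend by zero, and define $\Delta$ by (2). Then $\tau(\Delta)$ is positive semidefinite of rank $q$, and $F_p(\tau(\Delta))=F_d(X_\eta(y))$. This proves Theorem 5.1. ∎

## 6. Dissimilarities with few positive eigenvalues

The preceding construction uses many positive eigenvalues, as the interpretation of (1) would suggest. We now show that a bounded number is enough.

**Theorem 6.1.** *Let $p\ge2$ and $s\in\{1,2,3\}$, with $p+s\ge4$. There is a constant $c=c(p)>0$ such that, for all sufficiently large $n$, there is a box of positive dissimilarities with the following properties.*

(a) *It has $p-1$, $p$ or $p+3$ free dissimilarities, for $s=1$, $2$ or $3$, respectively.*

(b) *Every $\tau(\Delta)$ has at most $p+s$ positive eigenvalues. This remains true if the bounds on the free dissimilarities are removed.*

(c) *The criterion $F_p\circ\tau$ has at least $cn^{p+s-3}$ nondegenerate local minimizers in the relative interior of the box, with distinct values.*

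*For each such $n$, there is a matrix $\Delta^*\ne0$ of squared distances in $\mathbb R^p$, every neighborhood of which contains such a box.*

For $s=3$, Theorem 3.1 shows that the order in (c) is the largest possible.

For the proof, put
$$
(d,\ell)=(p-1,1),\quad(p,1),\quad(p,2)\qquad\text{for }s=1,2,3,\text{ respectively}.
$$
Let $\nu=d+\ell$ and $g=d+\ell-2$. Then $d\ge2$, $\nu+1=p+s$, and $g=p+s-3$.

### 6.1. A flexible configuration

In $\mathbb R^d$, place $d$ fixed points at the rows of $D^{1/2}$, and place one moving point $y$ on the unit sphere. If $\ell=2$, place a second moving point at
$$
z=\kappa(\cos\vartheta,\sin\vartheta,0,\dots,0),
$$
where $\kappa>0$ will be chosen below. If $\ell=1$, omit $z$ throughout. Place the remaining $n-\nu$ points at the origin.

Let $\Xi$ be the $\nu\times d$ matrix with rows given by $D^{1/2}$, $y^T$ and $z^T$. Declare free the squared distances from $y$ to the $d$ fixed points. If $\ell=2$, also declare free those from $z$ to $y$ and to the first two fixed points. These are the numbers in (a).

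Let $t$ denote the free dissimilarities, and define the $\nu\times\nu$ matrix
$$
\Gamma(t)_{ij}=\tfrac12(\delta_{in}+\delta_{jn}-\delta_{ij}).
$$
Changing a free dissimilarity changes one symmetric pair of off-diagonal entries of $\Gamma$. Taking the Schur complement of the block $D$, we can write
$$
\Gamma(t)=\Xi\Xi^T+\operatorname{diag}(0,\Omega).
$$
Here $y$ and $(z_1,z_2)$ are now unrestricted, and the symmetric $\ell\times\ell$ matrix $\Omega$ has entries
$$
1-|y|^2,\qquad\kappa^2-|z|^2,\qquad\Gamma_{d+1,d+2}-y^Tz .
$$
The set $\mathcal M=\{t:\Omega=0\}$ is the $g$-dimensional manifold of the configurations described above. The directions of the moving points determine a point $\xi\in\mathcal M$, and $(\xi,\Omega)$ are analytic coordinates near $\mathcal M$.

The matrix $\tau(\Delta(t))$ is supported on $W=\operatorname{span}(Pe_1,\dots,Pe_\nu)$. In a suitable orthonormal basis of $W$, it equals
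$$
X(t)=S\,\Gamma(t)\,S,\qquad S=(I_\nu-\mathbf 1\mathbf 1^T/n)^{1/2},
$$
where $\mathbf 1\in\mathbb R^\nu$ is the vector of ones.

Thus $X(t)=R\operatorname{diag}(I_d,\Omega)R^T$ with $R$ invertible. Ostrowski's theorem (Horn and Johnson, 1985, Theorem 4.5.9) states that such a congruence multiplies each ordered eigenvalue by a factor between the extreme eigenvalues of $RR^T$. Hence, near $\mathcal M$, the analytic function $F_d(X(t))$ lies between two positive multiples of $\|\Omega\|_F^2$. It follows that
$$
F_d(X(t))=Q_\xi(\Omega)+O(\|\Omega\|_F^3), \tag{7}
$$
where $Q_\xi$ is a positive definite quadratic form.

### 6.2. The eigenvalues as coordinates

On $\mathcal M$, we have $X=YY^T$ with $Y=S\Xi$. This $Y$ has the constant left inverse $(D^{-1/2},0)S^{-1}$, and
$$
Y^TY=D+yy^T+zz^T-\frac1nvv^T,\qquad v=\Xi^T\mathbf 1 .
$$
Fix a unit vector $y^0$ with positive entries. Let $\xi^0\in\mathcal M$ be given by $y=y^0$ and $\vartheta=0$. We verify hypothesis (b) of Proposition 4.1 at $\xi^0$.

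If $\ell=1$, it holds for large $n$ by Lemma 2.2 and continuity in $1/n$.

If $\ell=2$, then
$$
\sum_{j\le d}x_j=\operatorname{trace}D+1+\kappa^2-\frac{|v|^2}n. \tag{8}
$$
It therefore suffices to show that $(x_1,\dots,x_{d-1},|v|^2)$ are local coordinates. First set $1/n=0$ in the expression for $Y^TY$. At $\xi^0$,
$$
\frac{\partial x_j}{\partial\vartheta}=O(\kappa^2),\qquad
\frac{\partial|v|^2}{\partial\vartheta}=2\kappa\big(\sqrt{\alpha_2}+y_2^0\big).
$$
Divide the $\vartheta$ column of the Jacobian by $\kappa$ and let $\kappa\to0$. The limit is block triangular, and it is nonsingular by Lemma 2.2. Fix $\kappa\in(0,\sqrt{\alpha_1})$ so small that the eigenvalues are simple and the Jacobian is nonsingular. Both properties persist for all large $n$.

Let $\Delta^*=\Delta(\xi^0)$. Notice that the first $\nu$ points of this configuration are distinct and nonzero.

### 6.3. Adding negative eigenvalues

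The orthogonal complement of $W$ in $e^\perp$ consists of the vectors whose first $\nu$ entries vanish and whose entries sum to zero. Choose a unit vector $b$ in this space whose last $n-\nu$ entries are distinct. Fix a small $\omega$ with $0<\omega<x_d(\xi^0)$.

By (2), adding $\omega bb^T$ to $\tau(\Delta^*)$ makes every off-diagonal dissimilarity positive. There are therefore a small box $\mathcal B$, with $\xi^0$ in its interior, and a number $\bar\sigma>0$ with the following property. For $t\in\mathcal B$, the dissimilarities remain positive under any further symmetric perturbation on $e^\perp$ of spectral norm at most $2\bar\sigma$. Shrinking $\mathcal B$, we may also assume that on it the $d$ largest eigenvalues of $X(t)$ are simple and exceed $\omega$, while the others are less than $\omega$.

Let $w$ be the largest integer such that
$$
K=\nu d(2w+1)\le n-\nu-2 .
$$
Apply Proposition 4.1, with the bound $\bar\sigma$, inside the interior of $\mathcal B$ to obtain $C$ and $\Sigma$. Choose $K$ orthonormal vectors in $e^\perp$ that are orthogonal to $W$ and to $b$. On their span together with $W$, define
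$$
X_\epsilon(t)=\begin{pmatrix}X(t)&\epsilon C\\ \epsilon C^T&-\Sigma\end{pmatrix}.
$$
Add $\omega bb^T$, extend by zero, and define $\Delta_\epsilon(t)$ by (2).

The difference $\Delta_\epsilon(t)-\Delta(t)$ does not depend on $t$. Hence the matrices $\Delta_\epsilon(t)$, $t\in\mathcal B$, form a box with the same free entries. Its dissimilarities are positive for small $\epsilon$. Taking $\omega$, $\mathcal B$, $\bar\sigma$ and $\epsilon$ small places it in any given neighborhood of $\Delta^*$.

For every $t$, the quadratic form of $\tau(\Delta_\epsilon(t))$ is nonpositive on the orthogonal complement of $W+\operatorname{span}(b)$. That subspace has codimension $\nu+1=p+s$, which proves (b).

For small $\epsilon$, the eigenvalue $\omega$ lies between the $d$th and $(d+1)$st eigenvalues of $X_\epsilon(t)$. Thus the strain criterion equals $F_d(X_\epsilon(t))+\omega^2$ if $p=d$, and $F_d(X_\epsilon(t))$ if $p=d+1$.

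By Lemma 2.1,
$$
F_d(X_\epsilon(t))=F_d(X(t))+\|\Sigma\|_F^2+2\epsilon^2\big(\|C\|_F^2+\Psi(t)\big)+O(\epsilon^4),
$$
where
$$
\Psi(t)=-\sum_{i\le K}\sum_{j\le d}\frac{\lambda_j}{\lambda_j+\sigma_i}(v_j^Tc_i)^2
$$
and $(\lambda_j,v_j)$ are the leading eigenpairs of $X(t)$. On $\mathcal M$, the singular value decomposition of $Y$ shows that $\Psi=\psi$.

Substitute $\Omega=\epsilon\Omega'$ and use (7). As $\epsilon\to0$,
$$
\epsilon^{-2}\big(F_d(X_\epsilon)-\|\Sigma\|_F^2\big)\to Q_\xi(\Omega')+2\psi(\xi)+2\|C\|_F^2
$$
in $C^2$ on compact sets. Each of the $w^g$ minimizers $\xi$ of $\psi$ gives a nondegenerate local minimizer $(\xi,0)$ of the limit, and their values are distinct. They persist for small $\epsilon$. Since $w$ grows linearly with $n$ and $g=p+s-3$, this proves (c) and Theorem 6.1. ∎

### 6.4. Interpretation

The two kinds of eigenvalues play different roles in this construction. A few surplus positive eigenvalues make the criterion nonconvex and confine the minimizers to a curved valley. The negative eigenvalues contribute only positive eigenvalues to the Hessian, in agreement with (1). Yet they supply all of the oscillation along the valley.

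The double centering in $\tau$ also matters. Without the last term in (8), the leading eigenvalues would have a constant sum, and the construction would yield only $n^{p-1}$ minimizers.

## 7. Concluding remarks

With fixed dissimilarities, classical MDS is solved by one spectral decomposition. Freeing $p$ of them can already produce $\Omega(n^p)$ local minimizers, and freeing any larger fixed number does not increase this order. The minimizers we construct are interior, so they remain local minimizers when the free dissimilarities are treated as missing. They are nondegenerate, so they survive small changes in the data. In each construction, at most one of them is global.

These results delimit what can be inferred from the spectrum of the Hessian. When there are no surplus positive eigenvalues, the spectrum certifies convexity. For Euclidean data, the embedding dimension $q$ bounds the number of minimizers, and $q^p$ is the correct order. For general data with $p\ge3$, no bound in terms of $p$, $m$ and the number of surplus positive eigenvalues is possible once that number is nonzero and $m\ge p-1$.

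The examples are worst cases. Their minimizers may be separated by very low barriers, and we make no claim about typical data. Three questions remain open. For $m<p$, our bounds are $\Omega(n^m)$ and $O(n^p)$, and we do not know the correct order. We do not know whether one or two surplus eigenvalues suffice to attain $n^p$ for every $p\ge2$. Finally, Theorem 6.1 does not cover $p=1$.
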